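# A Short Analysis of A\* Sampling with Probability Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* sampling must repeatedly decide which subset of the state space to process. For two subsets, probability matching is known to select the suboptimal one at most twice as often, in expectation, as any other rule. Existing proofs compare value functions by induction on the time horizon. This paper gives a direct proof, which consists of one identity and one count. We replay the competing rule on the observations that probability matching has collected, and we look at its first request that cannot be answered. The proof needs no dynamic programming, induction or independence between the subsets. It also applies when the optimal subset changes as points are removed. A similar count shortens the proof of the theorem of Sellke and Valiant for many independent subsets.

## 1 Introduction

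Gumbel perturbations reduce sampling to optimization (Papandreou & Yuille, 2011). A\* sampling (Maddison et al., 2014) solves the resulting optimization problem by searching over subsets of the state space, so its cost depends on how often it processes a subset that does not contain the maximum.

One natural selection rule is probability matching (PM), also called Thompson sampling (Thompson, 1933), which picks each option with its posterior probability of being the best. Guha & Munagala (2014) studied its *stochastic regret*, the expected number of suboptimal selections. They proved that PM is within a factor 2 of the optimum for Bayesian bandits with two arms. The paper *A\* Sampling with Probability Matching* (Anonymous), which we call the source paper, adapted their proof to A\* sampling with two subsets. Its main theoretical result, Lemma 1, is

$$R_{PM}(T)\le 2R_{opt(T)}(T)\qquad\text{for all }T. \tag{1}$$

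Recently, Sellke & Valiant (2026) obtained the factor 2 for any number of independent arms.

In this work, we focus on the proof of Eq. (1). The earlier arguments are recursive, and they have to control the future regret from every posterior that may arise (see Section 3). We instead run PM and its competitor on the same observations and charge mistakes of the first to mistakes of the second.

**Contributions:** We prove Eq. (1), with the same constant and for every horizon, in three short paragraphs that use no earlier result. The statement is in Section 4.1 and the entire proof is Appendix A. The source paper defines the optimal subset in one way in its main text and in another way in its appendix, and our argument covers both (Section 4.2). As a supplement, we give a non-recursive proof of the theorem of Sellke & Valiant (2026), which reuses their swapping argument (Section 4.3).

## 2 Preliminaries

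This section fixes the setting of Eq. (1).

### 2.1 A\* sampling with two subsets

Let $P$ be the target distribution and $Q$ the proposal, with potential functions $\phi_P$ and $\phi_Q$. The state space is partitioned into $S_1$ and $S_2$, which are not split further. The $k$-th time that $S_i$ is processed, the sampler observes $(x_{i,k},u_{i,k})$, the location and value of the $k$-th largest point in $S_i$ of a Gumbel process for $Q$.

The law of this observation depends only on the earlier observations from $S_i$. We may therefore draw all observations in advance, as is standard for bandits (Lattimore & Szepesvári, 2020). We call the sequence $(x_{i,k},u_{i,k})_{k\ge1}$ *list $i$*, and we identify its *entries* by their positions. Selecting $S_i$ means reading the first unread entry of list $i$.

After $k$ entries have been read, the rest of $S_i$ has Gumbel value

$$M_i(k)=\sup_{l>k}\,\{u_{i,l}+\phi_P(x_{i,l})-\phi_Q(x_{i,l})\},$$

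which is nonincreasing in $k$. The Gumbel value of $S_i$ itself is $G_P(S_i)=M_i(0)$, and the optimal subset has index $i^*=\arg\max_i G_P(S_i)$. Ties always go to the smaller index, and a finite list is padded with blank entries of value $-\infty$.

### 2.2 Stochastic regret and probability matching

**Definition 1** (Stochastic regret). *An algorithm $\mathcal A$ selects an index $i_{\mathcal A,t}$ in round $t$, as a measurable function of its own history and an independent random seed. It may depend on the horizon $T$. A selection other than $i^*$ is a mistake, and the stochastic regret is*

$$R_{\mathcal A}(T)=\mathbb E\sum_{t=1}^T\mathbb 1[i_{\mathcal A,t}\ne i^*].$$

*We write $opt(T)$ for an algorithm that minimizes it.*

**Definition 2** (Probability matching). *Let $V_t$ consist of the initial segments of the lists that PM has read in its first $t$ rounds. In round $t$, PM uses fresh randomness to select $i_t=i$ with probability $q_i=\Pr(i^*=i\mid V_{t-1})$.*

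Thus, given $V_{t-1}$, the indices $i_t$ and $i^*$ are independent and have the same law.

## 3 Challenges of the existing analyses

The difficulty in Eq. (1) is that PM and its competitor collect different observations. Their posteriors in a given round need not be comparable. Two ways around this are known.

The first is that of Guha & Munagala (2014), which we describe in the form used by the source paper. The optimal regret is written as a dynamic program. One induction on the horizon reduces Eq. (1) to a condition on the first selection. This condition is rewritten to say that the two possible first selections lead to regrets within 1 of each other. A second induction proves it, by exchanging two consecutive selections and using a supermartingale inequality for the posterior.

The second is that of Sellke & Valiant (2026), and it is the closest to ours. They write Bellman recursions for PM and for the optimum, and introduce auxiliary problems in which one observation is free. They compare these problems by letting one policy simulate another while it holds a stored observation. A swapping lemma then gives a one-step estimate, and an induction on the horizon, over all posteriors, completes the proof. With two arms the swapping lemma is immediate, but the recursions, the auxiliary problems and the induction remain. Their theorem concerns a best arm that is fixed in advance.

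We also simulate the competitor, and we claim no novelty for simulation as a device. The new step is to replay it on *all* the data of PM and to charge its first unanswered request. No value function is then needed.

## 4 Probability matching with a replayed competitor

We state the main result in Section 4.1 and its version for a changing optimal subset in Section 4.2. Section 4.3 treats more than two subsets.

### 4.1 Probability matching with two subsets

**Theorem 1.** *Let the two lists and the index $i^*\in\{1,2\}$ have any joint law. For every algorithm $\mathcal A$ and every $T$,*

$$R_{PM}(T)\le 2R_{\mathcal A}(T).$$

Taking $\mathcal A=opt(T)$ gives Eq. (1). The proof is in Appendix A.

Intuitively, PM can err in two ways in each round, by wrongly selecting $S_1$ or by wrongly selecting $S_2$. Each has probability $q_1q_2$. So it suffices to count one kind of mistake per round and double the total, and we may choose the kind after seeing $V_{t-1}$. We choose the subset on which the replay of $\mathcal A$ is stuck. A mistake of that kind is one that $\mathcal A$ makes too.

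The constant is sharp, as Guha & Munagala (2014) observed for bandits. Indeed, if $T=1$ and $\Pr(i^*=1)=p\in[1/2,1)$, then PM has regret $2p(1-p)$ and the optimum is $1-p$. The ratio tends to 2 as $p\to1$.

### 4.2 Probability matching with a changing optimal subset

Section 4.1 of the source paper uses the fixed index $i^*$. Its Appendix A (Definition 4 and Corollary 1) compares only the points that have not yet been observed. We call this the *residual version*.

In this version, an algorithm that has read $k_1$ and $k_2$ entries of the two lists faces the optimal index $\arg\max_i M_i(k_i)$. This index replaces $i^*$ in both Definitions 1 and 2, and each algorithm is judged at its own counts.

**Theorem 2.** *Let the two lists and the nonincreasing sequences $M_1,M_2$ have any joint law. In the residual version, $R_{PM}(T)\le 2R_{\mathcal A}(T)$ for every $\mathcal A$ and every $T$.*

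The proof is the same, with one extra check given in Appendix B.

### 4.3 Probability matching with many subsets

Definitions 1 and 2 make sense for any number of lists. The next result is not needed for Eq. (1). We include it to show that counting can replace the recursions in the general case as well.

**Theorem 3** (Sellke & Valiant, 2026). *Consider finitely or countably many lists, with entries in standard Borel spaces and with real scores $G_i$. Suppose that the pairs $(G_i,\text{list }i)$ are independent and that $i^*=\arg\max_iG_i$ exists almost surely. Then $R_{PM}(T)\le2R_{\mathcal A}(T)$ for every $\mathcal A$ and every $T$.*

A Gumbel process is independent on disjoint sets, so this applies to a fixed partition $S_1,\dots,S_K$ into sets of positive probability, with $G_i=G_P(S_i)$. We give the proof in Appendix C.

## 5 Conclusion and future work

For two subsets, the factor 2 has a direct explanation: in expectation, half of the mistakes of PM can be matched with distinct mistakes of any competitor. This holds for both definitions of the optimal subset and uses no property of the Gumbel distribution.

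Two cases are not treated here. One is the residual version with three or more subsets. The other is the full A\* sampler, in which subsets are split as they are processed.

## References

Anonymous. A\* sampling with probability matching. Manuscript under double-blind review.

Sudipto Guha and Kamesh Munagala. Stochastic regret minimization via Thompson sampling. In *Conference on Learning Theory*, PMLR 35, pp. 317–338, 2014.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Chris J. Maddison, Daniel Tarlow, and Tom Minka. A\* sampling. In *Advances in Neural Information Processing Systems*, pp. 3086–3094, 2014.

George Papandreou and Alan L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *International Conference on Computer Vision*, pp. 193–200, 2011.

Mark Sellke and Gregory Valiant. Thompson sampling is 2-competitive for mistakes. *arXiv preprint arXiv:2607.12389*, 2026.

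William R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.

## A Proof for two subsets

*Proof of Theorem 1.* By fixing its seed and averaging afterwards, we may assume that $\mathcal A$ is deterministic. Run $\mathcal A$ and PM for $T$ rounds on the same lists. Before round $t\le T$, PM has read only $t-1$ entries, whereas $\mathcal A$ reads $T$ in all. Let $e_t$ be the first entry read by $\mathcal A$ that is not in $V_{t-1}$, and let $j_t$ be the index of its list.

The index $j_t$ is a function of $V_{t-1}$: we find it by replaying $\mathcal A$ on $V_{t-1}$ until it asks for a missing entry. Given $V_{t-1}$, the indices $i_t$ and $i^*$ are independent with law $(q_1,q_2)$. So, whichever value $j_t$ takes,

$$\Pr(i_t=j_t\ne i^*\mid V_{t-1})=q_1q_2=\tfrac12\Pr(i_t\ne i^*\mid V_{t-1}). \tag{2}$$

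Since $\mathcal A$ reads each list in order, $e_t$ is the first entry of list $j_t$ outside $V_{t-1}$. Hence, in a round with $i_t=j_t\ne i^*$, PM reads $e_t$, and reading $e_t$ is one of the mistakes of $\mathcal A$. PM never reads an entry twice, so

$$\sum_{t=1}^T\mathbb 1[i_t=j_t\ne i^*]\le\text{the number of mistakes of }\mathcal A. \tag{3}$$

Taking expectations and using Eq. (2) gives $\tfrac12R_{PM}(T)\le R_{\mathcal A}(T)$. □

## B Proof for a changing optimal subset

*Proof of Theorem 2.* Repeat Appendix A with $i^*$ replaced by $i_t^*$, the optimal index that PM faces in round $t$. Eq. (2) holds as before. For Eq. (3), we must check that reading $e_t$ is a mistake of $\mathcal A$ whenever $j_t\ne i_t^*$.

Everything that $\mathcal A$ reads before $e_t$ lies in $V_{t-1}$. So when it asks for $e_t$, it has read exactly as many entries of list $j_t$ as $V_{t-1}$ contains, and at most as many of the other list. Compared with PM in round $t$, it faces the same residual value on list $j_t$ and a residual value at least as large on the other list. Thus, if $j_t$ is suboptimal for PM, it is suboptimal for $\mathcal A$. □

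## C Proof for many subsets

The second step below is a condensed form of the swapping argument of Sellke & Valiant (2026, Lemma 1). The first step replaces the rest of their proof.

*Proof of Theorem 3.* Again take $\mathcal A$ deterministic and run both algorithms for $T$ rounds on the same lists. Let $n_i$ be the number of entries that $\mathcal A$ reads from list $i$, so that it makes $T-n_{i^*}$ mistakes. Let $C_t$ be the set of indices $i$ for which $V_{t-1}$ contains fewer than $n_i$ entries of list $i$. Define the event

$$B_t=\{i^*\notin C_t\}\cup\{i_t\in C_t\setminus\{i^*\}\}.$$

**Counting.** We claim that

$$\sum_{t=1}^T\mathbb 1[B_t]\le T-n_{i^*}. \tag{4}$$

Suppose first that $i^*\in C_t$ for all $t\le T$. Then in each counted round PM reads a new entry of a suboptimal list that $\mathcal A$ also reads, and there are $T-n_{i^*}$ such entries. Otherwise, PM selects $i^*$ at least $n_{i^*}$ times. The first $n_{i^*}$ of these rounds have $i_t=i^*\in C_t$ and are not counted. This proves Eq. (4).

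**Swapping.** It remains to show that $\Pr(B_t)\ge\frac12\Pr(i_t\ne i^*)$. Condition on $V_{t-1}$ throughout. The pairs $(G_i,\text{list }i)$ remain independent, because the probability of PM's past selections depends only on the entries in $V_{t-1}$.

We realize PM by drawing an independent copy $G'$ of the score vector $G$ and selecting $i_t=\arg\max_iG'_i$. Let $W=\max_i(G_i,-i)$ and $W'=\max_i(G'_i,-i)$ in lexicographic order. If $i_t\neq i^*$, then $W\ne W'$. By the symmetry between $G$ and $G'$,

$$\begin{aligned}\tfrac12\Pr(i_t\ne i^*)&=\Pr(i_t\ne i^*,\,W'>W)\\&\le\Pr(i_t\in C_t\setminus\{i^*\},\,W'>W)+\Pr(i_t\notin C_t,\,W'>W).\end{aligned} \tag{5}$$

For a fixed finite set $C$, the event $C_t=C$ is determined by the lists in $C$. Indeed, it says that $\mathcal A$, replayed on $V_{t-1}$ together with these lists, completes $T$ rounds and reads beyond $V_{t-1}$ in each of them. Given this event, $(G_i)_{i\notin C}$ and $(G'_i)_{i\notin C}$ are therefore i.i.d. and independent of $(G_i,G_i')_{i\in C}$.

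It follows that exchanging $G_i$ and $G'_i$ for all $i\notin C_t$ preserves the law of $(C_t,G,G')$. When the overall maximum has its index outside $C_t$, the exchange moves it from one score vector to the other. Hence

$$\Pr(i_t\notin C_t,\,W'>W)=\Pr(i^*\notin C_t,\,W>W').$$

After this substitution, the two events on the right of Eq. (5) are disjoint subsets of $B_t$. Thus $\frac12\Pr(i_t\ne i^*)\le\Pr(B_t)$. Averaging over $V_{t-1}$, summing over $t$ and applying Eq. (4) gives $\frac12R_{PM}(T)\le R_{\mathcal A}(T)$. □
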